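\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathcal{C}}
\newcommand{\New}{\mathsf{N}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\U}{\mathfrak{U}}

\begin{document}
\title{When Is Matching Logic Complete\\ for Terms Modulo Axioms?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A First-Order Combination Theorem}
\titlerunning{Matching Logic and Terms Modulo Axioms}
\institute{}
\maketitle

\begin{abstract}
In Matching Logic, unification is conjunction, and it can be nested with
negation and quantifiers. To certify such reasoning modulo equational axioms,
one must axiomatize the full first-order theory of a quotient term algebra.
We consider one-sorted terms with infinitely many free constants, modulo a
union of nontrivial equational theories with disjoint finite signatures.
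We isolate a property of a single theory, called \emph{opacity}, which
follows from stability. If all components are opaque, then their first-order
theories and one occurs-check scheme axiomatize the combination completely.
If some component is not opaque and a free binary symbol is present, then the
combination interprets true arithmetic. So, with such a symbol, the
combination is decidable exactly when every component is opaque and has a
decidable first-order theory. In particular, terms with free symbols have a
decidable first-order theory modulo exclusive or and modulo the Abelian group
axioms, and every true fixpoint-free pattern has a proof certificate. In these
two cases the free constants can be dropped, provided some free symbol has
positive arity.
\end{abstract}

\section{Introduction}

Matching Logic (ML)~\cite{rosu} describes sets of program configurations by
formulas called \emph{patterns}. A term is a pattern, and the conjunction
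$t_1\land t_2$ is matched by the common value of two terms, if there is one.
Arusoaie and Lucanu~\cite{al} showed that injectivity axioms suffice to prove
\[
t_1\land t_2 \;=\; t_1\land\phi^\sigma ,
\]
where $\phi^\sigma$ lists the bindings of the most general unifier computed
by syntactic unification. They left two matters open. The first is
completeness: the usual constructor axioms have models in which $x=f(x)$ is
solvable. The second is unification modulo axioms.

The two interact. Let $g$ be a free symbol and let $\oplus$ be exclusive or.
The equation $x=g(x)\oplus y$ fails the syntactic occurs check, yet it is
solvable. On the other hand,
\begin{equation}\label{eq:xor}
x\oplus y=g(x)\oplus g(y)\;\land\;x\neq y
\end{equation}
is unsolvable, because one of $g(x)$ and $g(y)$ would have to occur inside
itself. Moreover, a prover needs more than conjunctions. The configurations
to which no rule applies are described by a negated pattern, and an
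implication between patterns has alternating quantifiers. We therefore ask
the completeness question in its full form:
\begin{quote}
For which equational axioms is there an effective ML specification that
proves \emph{every} pattern true of the terms modulo those axioms?
\end{quote}
Such a specification exists exactly when the quotient term algebra has a
decidable first-order theory. This is so for free symbols~\cite{malcev,maher}
and for shallow axioms~\cite{chj}. It fails for an associative and commutative
(AC) symbol together with free symbols~\cite{treinen,marcinkowski}, although
the AC symbol alone is decidable. Thus decidability is not preserved when
theories are combined. The general combination theorems of Baader and
Schulz~\cite{bs95,bs96,bs98} concern the existential and the positive
fragments.

\paragraph{Contributions.}
We determine when the full first-order theory survives combination with free
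symbols. We work with one sort, without fixpoints, and with a union $E$ of
nontrivial theories over disjoint finite signatures. Unless stated otherwise,
terms may use infinitely many free constants, called \emph{names}.
Informally, a theory is \emph{opaque} if each formula can detect only
boundedly many of the names inside a term (Definition~\ref{def:opaque}).

\begin{center}
\small
\begin{tabular}{|p{4.5cm}|p{5.2cm}|l|}
\hline
Hypothesis & Conclusion & Result\\
\hline
all components are opaque &
their first-order theories and an occurs check are complete for $E$ &
Theorem~\ref{th:main}\\
\hline
in addition, one has division and one is a free symbol of positive arity &
every nonempty subalgebra generated by a set of names is elementary &
Theorem~\ref{th:ground}\\
\hline
one component is not opaque and one is a free binary symbol &
the term algebra interprets true arithmetic &
Theorem~\ref{th:converse}\\
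\hline
\end{tabular}
\end{center}

A theory whose free algebra is stable is opaque. This covers free symbols,
commutative symbols, modules and groups. In particular, adding inverses to an
AC symbol makes the whole first-order theory decidable again, even in the
presence of free symbols. The completeness of unification is a special case:
for opaque components, ML proves the equation associated with a finite set of
substitutions exactly when it is a complete set of unifiers, however it was
computed.

\subsubsection{Paper organisation.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:occurs} defines
opacity and the occurs check. Section~\ref{sec:complete} proves completeness,
and Section~\ref{sec:ground} removes the names. Section~\ref{sec:boundary}
proves the converse and treats concrete axioms.

\section{Preliminaries}\label{sec:prelim}

We use basic model theory as in~\cite{tz}. A \emph{sunflower} is a family of
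sets whose pairwise intersections all equal one set, the \emph{kernel}.
Removing the kernel leaves the \emph{petals}. An infinite family of sets of
size $n$ contains an infinite sunflower, and an uncountable indexed family of
finite sets contains an uncountable one. We write $S-s$ for $S\setminus\{s\}$
and identify a tuple with the set of its entries when convenient.

\subsection{Terms Modulo Axioms}

Signatures are finite and have one sort. An equational theory is a set of
identities, and it is always assumed \emph{nontrivial}: it does not entail
$x=y$. Let $\C=\{a_0,a_1,\ldots\}$ be the set of names. For a theory $E$ over
$\Sigma$, let $T_E$ be the algebra of ground terms over $\Sigma\cup\C$ modulo
$E$. It is the free $E$-algebra with basis $\C$. We write $\Th(E)$ for the set
of first-order sentences over $\Sigma\cup\C$ that are true in $T_E$, and
$\gen{P}$ for the subalgebra generated by $P$. By nontriviality, no member of
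a basis is generated by the other members.

Fix $E=E_1\cup\dots\cup E_m$, where the \emph{components} $E_i$ have pairwise
disjoint signatures $\Sigma_i$. A \emph{free symbol} is a component with one
symbol and no identities. Put $M=T_E$, and let $M_X=\gen{X}$ for
$X\subseteq\C$. Thus $M_\emptyset$ is the initial algebra. Generation in the
signature $\Sigma_i$ is written $\gen{P}_i$. The next lemma is the free
amalgamation of Baader and Schulz~\cite{bs98}, in the form that we need.

\begin{lemma}\label{lem:structure}
There are sets $B_1,\dots,B_m\subseteq M_X$ and a \emph{height}
$h:M_X\to\mathbb N$, with $h=0$ on $X$, such that:
\begin{enumerate}
\item as a $\Sigma_i$-algebra, $M_X$ is $E_i$-free with basis $B_i\supseteq X$;
\item every element belongs to all but at most one of the sets $B_i$;
\item if $s\notin B_i$, then $h(s)$ is the least $n\geq1$ such that
$s\in\gen{\{b\in B_i\mid h(b)<n\}}_i$.
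\end{enumerate}
Each basis $B_i$ for $X$ is contained in the corresponding basis for $\C$.
\end{lemma}

\begin{proof}
Put $B_i^0=X$ and $A_i^{-1}=\emptyset$. At stage $n\geq0$, let
$A_i^n\supseteq A_i^{n-1}$ be the free $E_i$-algebra on $B_i^n$. Take its
elements outside $A_i^{n-1}\cup B_i^n$ to be new objects, different for
different $i$, and give them height $n+1$. Obtain $B_i^{n+1}$ by adding to
$B_i^n$ the objects just created by the other components. The sets
$\bigcup_nA_i^n$ coincide for all $i$. This gives a model of $E$ that is
generated by $X$ and satisfies 1--3 with $B_i=\bigcup_nB_i^n$.

A map from $X$ to a model of $E$ extends stage by stage to a homomorphism:
once it is defined on $B_i^n$, use the freeness of $A_i^n$. Hence the model
is $M_X$. The construction is monotone in $X$. \qed
\end{proof}

\noindent
We often use the following consequence of item 3:
\begin{equation}\label{eq:top}
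\text{if $t\in B_i$, $s\neq t$ and $h(s)\leq h(t)$, then $s\in\gen{B_i-t}_i$.}
\end{equation}

\subsection{Matching Logic}

Patterns are given by
$\varphi::=x\mid f(\varphi,\dots,\varphi)\mid\neg\varphi\mid
\varphi\land\varphi\mid\exists x.\varphi$.
Under a valuation, a pattern denotes a set. A variable denotes a singleton,
symbols act pointwise, and $\neg,\land,\exists$ are complement, intersection
and union. A model satisfies a pattern if the pattern always denotes the whole
carrier. Equality is expressed with the definedness symbol. In its presence,
the proof system of~\cite{rosu} is sound and complete: $F\vdash\varphi$ iff
every model of $F$ satisfies $\varphi$.

Our specifications always contain the definedness axiom, and the axioms
$\exists y.\,f(\bar x)=y$ for all $f\in\Sigma\cup\C$. Their models are
therefore ordinary algebras. Every first-order formula is a pattern.
Conversely, induction on $\varphi$ gives a first-order formula that says
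``$r$ matches $\varphi$''. This yields the following fact.

\begin{proposition}\label{prop:ml}
Let $F$ be the specification given by a complete first-order theory that is
true in $M$. Then $F\vdash\varphi$ iff $M\models\varphi$, for every pattern
$\varphi$.
\end{proposition}

\section{From Occurrences to an Occurs Check}\label{sec:occurs}

We first look at one component $E_i$. A name $a$ is \emph{unused} in a tuple
$\bar p$ of $T_{E_i}$ if $\bar p\subseteq\gen{\C-a}$. The \emph{pure formulas}
of $E_i$ are built from $\Sigma_i$-equations without names, using the
connectives, $\exists$, and the freshness quantifier $\New$ of Gabbay and
Pitts~\cite{gp}:
\[
T_{E_i}\models\New x.\varphi(x,\bar p)\quad\text{iff}\quad
T_{E_i}\models\varphi(a,\bar p)\text{ for a name $a$ unused in $\bar p$.}
\]
By induction, pure formulas define relations that are invariant under the
automorphisms induced by permutations of $\C$. The choice of $a$ does not
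matter, since swapping $a$ with any name of large index fixes $\bar p$.
We say that a name $a$ \emph{deviates} for $\varphi$ at $\bar p$ if
$\varphi(a,\bar p)$ and $\New x.\varphi(x,\bar p)$ have different truth values.

\begin{definition}[Opacity]\label{def:opaque}
The name $a_l$ is \emph{$\varphi$-critical} for a finite set
$K\subseteq T_{E_i}$ if it deviates for $\varphi$ at some tuple with entries
in $K\cup\gen{a_0,\dots,a_{l-1}}$. The theory $E_i$ is \emph{opaque} if, for
every first-order $\Sigma_i$-formula $\varphi(x,\bar z)$ and every $k$, there
is $N$ such that each set of at most $k$ elements has at most $N$
$\varphi$-critical names.
\end{definition}

Each $K$ has only finitely many critical names. Opacity asks for a bound that
does not depend on the size of the terms in $K$.

\begin{example}\label{ex:opaque}
AC is not opaque: for $\exists u.\,z=x+u$ and $K=\{a_0+\dots+a_n\}$ with
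$n\geq1$, all of $a_0,\dots,a_n$ are critical. Modulo exclusive or, the same
formula is always true and detects nothing. The formula $z=x\oplus w$ has just
one critical name for $\{a_0\oplus\dots\oplus a_n\}$, namely $a_n$.
\end{example}

\emph{Until the end of Section~\ref{sec:ground}, all components are opaque.}

\begin{lemma}\label{lem:def}
Every pure formula of $E_i$ is equivalent in $T_{E_i}$ to a first-order
formula with names, computable with an oracle for $\Th(E_i)$. The bounds of
Definition~\ref{def:opaque} exist for all pure formulas.
\end{lemma}

\begin{proof}
Suppose that $\varphi(x,\bar z)$ is equivalent to a first-order formula
$\varphi'(x,\bar z,\bar a)$ with names $\bar a$. A name that is
$\varphi$-critical for $K$ is $\varphi'$-critical for $K\cup\bar a$, so the
bounds exist for $\varphi$. By induction, it remains to translate
$\New x.\varphi$.

A name that deviates at $\bar p$ is critical for $\bar p$. So, for some $N$,
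at most $N$ names deviate at any tuple. Then $\New x.\varphi$ holds iff a
majority of $\varphi(a_0,\bar z),\dots,\varphi(a_{2N},\bar z)$ hold.
By invariance, $N$ is such a bound iff no $\bar z$ makes $\varphi$ true at
$a_0,\dots,a_N$ and false at $a_{N+1},\dots,a_{2N+1}$. The oracle can test
this for $N=0,1,\ldots$ \qed
\end{proof}

Let $L_i$ extend $\Sigma_i$ by a predicate for each pure formula
$\New x.\varphi$, and let $L=\bigcup_iL_i$. Pure formulas of $E_i$ are now
first-order $L_i$-formulas. An \emph{$E$-structure} is an $L$-structure whose
$L_i$-reduct is elementarily equivalent to $T_{E_i}$ for each $i$.

By Lemma~\ref{lem:def}, every model of $\bigcup_i\Th(E_i)$ is an
$E$-structure. So is $M_X$ if all its bases are infinite: transport the
predicates along any bijection $\C\to B_i$. By invariance, the choice of the
bijection is irrelevant. For $M$, the bijection can be chosen to fix any
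finite set of names. Hence $M\models\Th(E_i)$, and the two interpretations of
the predicates in $M$ agree.

\begin{definition}[Tests, freshness]
An \emph{$i$-test} is a pure formula $\delta(x,\bar z)$ of $E_i$ such that
$T_{E_i}\models\forall\bar z.\,\neg\New x.\delta$. An element $s$ of an
$E$-structure is \emph{$i$-fresh} over a set $P$ if it satisfies no $i$-test
with parameters from $P$. It is \emph{totally fresh} over $P$ if it is
$i$-fresh over $P$ for all $i$.
\end{definition}

A test is thus a condition that an unused name never meets. For example,
$x=z$ is a test in every component. For each pure $\varphi$, the formula
$\neg(\varphi\leftrightarrow\New x.\varphi)$ is a test. Consequently $s$ is
$i$-fresh over $P$ iff
\begin{equation}\label{eq:fresh}
\varphi(s,\bar p)\leftrightarrow\New x.\varphi(x,\bar p)
\quad\text{for all $L_i$-formulas $\varphi$ and all $\bar p\subseteq P$.}
\end{equation}
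In particular, the $L_i$-type of $P$ determines the $L_i$-type of $P$ together
with an $i$-fresh element.

\begin{lemma}[Exchange]\label{lem:exchange}
If $s$ is $i$-fresh over $P$ and $t$ is $i$-fresh over $P\cup\{s\}$, then $s$
is $i$-fresh over $P\cup\{t\}$.
\end{lemma}

\begin{proof}
The quantifiers $\New x$ and $\New y$ commute in $T_{E_i}$.
By~\eqref{eq:fresh}, $\varphi(s,t,\bar p)$ is equivalent to
$\New x.\New y.\varphi(x,y,\bar p)$, hence to
$\New y.\New x.\varphi(x,y,\bar p)$, and hence to
$\New x.\varphi(x,t,\bar p)$. \qed
\end{proof}

From now on, $\Delta$ denotes a finite set of tests, each labelled with its
component. An \emph{$(i,\Delta)$-chain} for a set $K$ is a sequence
$W_1,y_1,\dots,W_n,y_n$ of sets and elements such that:
\begin{itemize}
\item $W_l\cup\{y_l\}\subseteq W_{l+1}$ for $l<n$;
\item $y_l$ is $i$-fresh over $W_l$;
\item $y_l$ satisfies an $i$-test from $\Delta$ with parameters from
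$W_l\cup K$.
\end{itemize}

\begin{lemma}\label{lem:chain}
In any $E$-structure, the length $n$ of an $(i,\Delta)$-chain for a finite set
$K$ is bounded in terms of $\Delta$ and $|K|$.
\end{lemma}

\begin{proof}
Let $\delta_l$ be the test used for $y_l$, and let $\bar w_l$ list its
parameters from $W_l$. Applying~\eqref{eq:fresh} to $y_n,\dots,y_1$ in turn
shows that the sentence
\[
\exists\bar w_1\,\New y_1\cdots\exists\bar w_n\,\New y_n\,\exists\bar z.\;
\textstyle\bigwedge_l\delta_l
\]
holds, where $\bar z$ stands for $K$. So it holds in $T_{E_i}$. Choose
witnesses there from left to right. For $y_l$ take a name whose index exceeds
those of all names needed for the earlier choices. Then $y_l$ is
$\delta_l$-critical for $\bar z$. Hence $n$ is at most the sum of the opacity
bounds of the $i$-tests in $\Delta$. \qed
\end{proof}

\begin{definition}[Confined and closed sets]
A finite nonempty set $S$, disjoint from $A$, is \emph{$\Delta$-confined} over
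$A$ if every $s\in S$ satisfies tests in $\Delta$ from two different
components, with parameters from $A\cup(S-s)$. It is \emph{confined} over $A$
if this holds for some $\Delta$. The set $A$ is \emph{closed} if no set is
confined over it.
\end{definition}

Closed sets need not be subalgebras. We record two facts.
\begin{description}
\item[(C1)] If $S$ is $\Delta$-confined over $P$ and $P\subseteq A$, then
$S\setminus A$ is empty or $\Delta$-confined over $A$.
\item[(C2)] If $A$ is closed, then any finite set disjoint from $A$ can be
listed so that each element is fresh over $A$ and its predecessors, in all
components but at most one.
\end{description}
For (C2), put last an element which witnesses that the set is not confined,
and repeat with the remaining elements.

For finite $K$ and fixed $\Delta$ and $n$, the statement
``$\{x_1,\dots,x_n\}$ has $n$ elements and is $\Delta$-confined over $K$'' is
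a Boolean combination of pure formulas. By Lemma~\ref{lem:def}, the following
axioms are first-order sentences over $\Sigma\cup\C$.

\begin{definition}[The axioms]
The theory $\Ax(E)$ consists of $\Th(E_1),\dots,\Th(E_m)$ and the scheme
\begin{quote}
\textbf{Occurs check:} no set of size $n$ is $\Delta$-confined over $K$,
\end{quote}
for all $n$, all $\Delta$ and all finite sets $K$ of names. The corresponding
ML specification is denoted by $F_E$.
\end{definition}

\begin{example}
For distinct free symbols $f$ and $g$, the tests $\exists u.\,x=f(u)$ and
$\exists u.\,x=g(u)$ give the symbol clash rule, with $n=1$.
In~\eqref{eq:xor}, each of $x,y,g(x),g(y)$ is the sum of the other three.
Each is also the $g$-image or the $g$-preimage of another one. So the occurs
check says that two of the four are equal. This forces $x=y$, $x=g(x)$ or
$x=g(g(x))$, and the theory of $g$ excludes the last two.
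\end{example}

\begin{lemma}[Soundness]\label{lem:sound}
$M\models\Ax(E)$.
\end{lemma}

\begin{proof}
We have seen that $M\models\Th(E_i)$. Let $S$ be finite, nonempty and disjoint
from a set $K$ of names. Take $t\in S$ of maximal height. By~\eqref{eq:top},
$t$ is $i$-fresh over $K\cup(S-t)$ whenever $t\in B_i$. This covers all
components but at most one. \qed
\end{proof}

\section{Completeness}\label{sec:complete}

We use a back-and-forth argument between closed sets. The main difficulty is
to realize a type of one component without creating a confined set.

A set $Y$ is \emph{generic} if every $y\in Y$ is totally fresh over $Y-y$ and
every subset of $Y$ is closed. This is expressed by first-order conditions on
the finite tuples of $Y$. An $E$-structure is \emph{admissible} if it is
$\aleph_1$-saturated and contains an uncountable generic set. In a model of
$\Ax(E)$ the names form an infinite generic set. By compactness, every such
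model has an admissible elementary extension.

In the next four lemmas we work in an admissible structure $\U$. Note that
$\emptyset$ is closed in $\U$.

\begin{lemma}\label{lem:finite}
Let $W$ be closed and let $K$ be finite.
\begin{enumerate}
\item There is no infinite family of pairwise disjoint sets that are
$\Delta$-confined over $W\cup K$.
\item For each $n$, only finitely many sets of size $n$ are $\Delta$-confined
over $W\cup K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_1,\dots,P_r$ be disjoint and $\Delta$-confined over $W\cup K$. List
their union as in (C2), over $W$. Let $t_l$ be the last element of $P_l$, and
let $W_l$ consist of $W$ and all predecessors of $t_l$. Then $t_l$ satisfies
tests in $\Delta$ over $W_l\cup K$ from two components. In one of the two,
say $i_l$, it is fresh over $W_l$. For each $i$, the pairs $W_l,t_l$ with
$i_l=i$, taken in the order of the list, form an $(i,\Delta)$-chain for $K$.
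So Lemma~\ref{lem:chain} bounds $r$.

If item 2 fails, take an infinite sunflower of such sets, with kernel $K_0$.
By (C1) its petals are $\Delta$-confined over $W\cup K\cup K_0$, contrary to
item 1. \qed
\end{proof}

Let $\cl(A)$ be the union of $A$ and all sets confined over $A$. It is closed.
Indeed, a set confined over $\cl(A)$ uses finitely many parameters, so its
union with finitely many sets confined over $A$ would be confined over $A$.
By (C1), $\cl(A)$ is the least closed superset of $A$. By
Lemma~\ref{lem:finite} with $W=\emptyset$, it is countable if $A$ is, and it
has the cardinality of $A$ if $A$ is infinite.

\begin{lemma}\label{lem:compact}
Let $A$ be countable. For each $i$, let $q_i(\bar x)$ be a complete $L_i$-type
over $A$ in a countable tuple $\bar x$. Suppose that for every $\Delta$ there
is a common realization $\bar c$ of the $q_i$ with no $\Delta$-confined set
over $A\cup\bar c$. Then there is a common realization $\bar c$ such that
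$A\cup\bar c$ is closed.
\end{lemma}

\begin{proof}
Consider $\Delta$, $n$ and a finite $K\subseteq A\cup\bar x$. The types $q_i$
determine which subsets of $A\cup\bar x$ of size $n$ are $\Delta$-confined
over $K$. By Lemma~\ref{lem:finite}, there are finitely many. Add to
$\bigcup_iq_i$ the formula saying that these are the only sets of size $n$
that are $\Delta$-confined over $K$. Do this for all $\Delta$, $n$ and $K$.

By (C1), a realization with no $\Delta$-confined set over $A\cup\bar c$
satisfies all added formulas whose tests lie in $\Delta$. So the enlarged set
is finitely satisfiable, and it has a realization $\bar c$. A set confined
over $A\cup\bar c$ would be confined over a finite subset of $A\cup\bar c$,
and would violate one of the added formulas. \qed
\end{proof}

\begin{lemma}\label{lem:generic}
If $A$ is countable and closed, then there is $y$, totally fresh over $A$,
such that $A\cup\{y\}$ is closed.
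\end{lemma}

\begin{proof}
Let $Y$ be an uncountable generic set. Distinct members of $Y$ that satisfy a
fixed test with fixed parameters $K$ give a chain for $K$. So there are
finitely many of them. It follows that all but countably many members of $Y$
are totally fresh over any given countable set.

Suppose that the lemma fails. Then uncountably many $y\in Y$ have a set $S_y$
confined over $A\cup\{y\}$. Pass to an uncountable subfamily in which:
\begin{itemize}
\item the tests come from one set $\Delta$, and their parameters in $A$ come
from one finite set $K_1\subseteq A$;
\item the sets $S_y$ form a sunflower with kernel $K_0$;
\item every $y$ is totally fresh over $A\cup K_0$.
\end{itemize}
Suppose that $S_y=K_0$ for some $y$. By exchange, an element $s\in K_0$ that
is $j$-fresh over $A\cup(K_0-s)$ remains so when $y$ is added. Hence $K_0$ is
confined over $A$, which is impossible.

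So the petals $P_y$ are nonempty. They are finite and pairwise disjoint, and
$y\notin P_y$. We can therefore choose distinct $y_1,y_2,\ldots$ such that no
$y_l$ lies in any $P_{y_k}$, since each step excludes finitely many
candidates. The set $W=\{y_1,y_2,\ldots\}$ is closed, and each $P_{y_l}$ is
$\Delta$-confined over $W\cup K_0\cup K_1$. This contradicts
Lemma~\ref{lem:finite}. \qed
\end{proof}

The next lemma is the central step. An element admits only boundedly long
chains. We choose a realization that uses up this allowance on totally fresh
elements, so that none is left for a confined set.

\begin{lemma}\label{lem:one}
Let $A$ be countable and closed, and let $q(x)$ be a complete $L_i$-type over
$A$ that is not realized in $A$. Then $q$ has a realization $c$ such that
$A\cup\{c\}$ is closed and $c$ is $j$-fresh over $A$ for all $j\neq i$.
\end{lemma}

\begin{proof}
If $q$ is the type of an $i$-fresh element, use Lemma~\ref{lem:generic}.
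Otherwise $q$ contains a test. Since $A$ is closed, every realization of $q$
is then $j$-fresh over $A$ for $j\neq i$. So all realizations have the same
type in every component. By Lemma~\ref{lem:compact}, it suffices to fix
$\Delta$ and find a realization $c$ with no $\Delta$-confined set over
$A\cup\{c\}$.

\smallskip
\emph{Choice of $c$.}
Consider all realizations $c$ of $q$, and all $(i,\Delta)$-chains
$W_1,y_1,\dots,W_n,y_n$ for $\{c\}$ in which every $W_l$ is countable and
contains $A$. By Lemma~\ref{lem:chain}, we can choose them with $n$ maximal.
Possibly $n=0$.

We may assume that there are countable closed sets
\[
A=U_0\subseteq V_1\subseteq U_1\subseteq\dots\subseteq V_n\subseteq U_n
\]
such that $W_l\subseteq V_l$, $U_l=V_l\cup\{y_l\}$, and $y_l$ is totally fresh
over $V_l$. To arrange this, copy the chain by an $L_i$-elementary map
$\theta$ that fixes $A$. At step $l$, extend $\theta$ to $W_l$ by saturation,
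put $V_l=\cl(U_{l-1}\cup\theta W_l)$, and let $\theta y_l$ be given by
Lemma~\ref{lem:generic} for $V_l$. The map remains $L_i$-elementary
by~\eqref{eq:fresh}. Finally extend $\theta$ to $c$, and replace the chain and
$c$ by their images. Put $V_{n+1}=\U$.

\smallskip
\emph{No confined set.}
Suppose that $S$ is $\Delta$-confined over $A\cup\{c\}$. The set $S\cup\{c\}$
is not confined over $A$, and only $c$ can witness this. As $c$ is not
$i$-fresh over $A$, it is $j$-fresh over $A\cup S$ for all $j\neq i$.
By exchange, we obtain:
\begin{quote}
$(*)$ for $s\in S$ and $j\neq i$, if $s$ is $j$-fresh over $A\cup(S-s)$, then
it is $j$-fresh over $A\cup\{c\}\cup(S-s)$.
\end{quote}
Consider the first of the sets $U_0,V_1,U_1,\dots,U_n,V_{n+1}$ that contains
$S$. It is not $U_0$.

Suppose that it is $U_l$. Then $y_l\in S$ and $S-y_l\subseteq V_l$. By $(*)$,
$y_l$ is $j$-fresh over $A\cup\{c\}\cup(S-y_l)$ for all $j\neq i$. This
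contradicts the choice of $S$.

So it is $V_{l+1}$ for some $0\leq l\leq n$. Since $U_l$ is closed, some
$t\in S\setminus U_l$ is fresh over $U_l\cup(S-t)$ in all components but at
most one. Also, $t$ satisfies tests in $\Delta$ over $A\cup\{c\}\cup(S-t)$
from two components. In one of these two it is fresh over $U_l\cup(S-t)$, and
by $(*)$ this component is $i$.

Put $W=W_l\cup\{y_l\}\cup(S-t)$, or $W=A\cup(S-t)$ if $l=0$. Then
\[
W_1,y_1,\dots,W_l,y_l,\quad W,t,\quad
W_{l+1}\cup S,\,y_{l+1},\dots,W_n\cup S,\,y_n
\]
is an $(i,\Delta)$-chain for $\{c\}$. Indeed, $W\subseteq U_l\cup(S-t)$, and
$W_k\cup S\subseteq V_k$ for $k>l$. Its length is $n+1$, which contradicts the
maximality of $n$. \qed
\end{proof}

Call a partial map \emph{pure} if it is $L_i$-elementary for each $i$.

\begin{proposition}\label{prop:bf}
Every pure bijection between closed subsets of two admissible structures is
$L$-elementary.
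\end{proposition}

\begin{proof}
We show that the pure bijections between countable closed sets have the
back-and-forth property. Let $f:A\to A'$ be one of them. Given $c$, put
$D=\cl(A\cup\{c\})$. We need a pure extension of $f$ to $D$ with closed image.

Let $D_0\subseteq D\setminus A$ be finite, and list it as in (C2). Each
element is fresh over $A$ and its predecessors in all components except
possibly one, say $i$. Apply Lemma~\ref{lem:one} to the image of its
$L_i$-type. By~\eqref{eq:fresh}, the extended map is elementary in the other
components too. Doing this for each element in turn gives a pure extension of
$f$ to $A\cup D_0$ with closed image.

Now take a variable for the image of each element of $D\setminus A$, and write
down two kinds of conditions. The first kind says that the extension is pure.
For the second, consider $\Delta$, $n$ and a finite $K\subseteq D$. There are
finitely many sets of size $n$ that are $\Delta$-confined over $K$, and they
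lie in $D$. Require that their images be the only such sets over the image
of $K$.

Finitely many conditions mention only a finite $D_0\subseteq D\setminus A$.
The extension constructed above satisfies them. Indeed, its image is closed,
so by (C1) it contains every set confined over the image of $K$, and purity
pulls such a set back. By saturation, all conditions can be satisfied at once.
Those of the second kind make the image of $D$ closed.

The other direction is symmetric. Pure maps preserve unnested atomic formulas,
so the maps in this back-and-forth system are elementary. Finally, a pure
bijection $f$ between closed sets of any size maps $\cl(\bar p)$ onto
$\cl(f\bar p)$ for every finite $\bar p$. Hence it is elementary too. \qed
\end{proof}

\begin{theorem}[Completeness]\label{th:main}
Let $E$ be a union of finitely many opaque theories $E_i$ with disjoint
signatures. Then $\Ax(E)$ axiomatizes $\Th(E)$, and $F_E\vdash\varphi$ iff
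$T_E\models\varphi$, for every pattern $\varphi$. If every $\Th(E_i)$ is
decidable, then so is $\Th(E)$, and an ML proof of each true pattern can be
computed.
\end{theorem}

\begin{proof}
Take admissible elementary extensions of two models of $\Ax(E)$. In both, the
names form a closed set by the occurs check. The bijection that matches equal
names is pure, because both structures satisfy every $\Th(E_i)$.
By Proposition~\ref{prop:bf}, the models are elementarily equivalent over
$\Sigma\cup\C$. Now apply Lemma~\ref{lem:sound} and
Proposition~\ref{prop:ml}.

If every $\Th(E_i)$ is decidable, Lemma~\ref{lem:def} lets us recognize the
tests and enumerate $\Ax(E)$. A search through all proofs then finds a proof
of a given sentence or of its negation, and an ML proof of a given true
pattern. \qed
\end{proof}

We return to the equation studied in~\cite{al}. Let $t_1,t_2$ have variables
$\bar x$. Let $\sigma_1,\dots,\sigma_k$ map $\bar x$ to terms in new variables
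$\bar y$, and put $\phi^{\sigma}=\bigwedge_{x\in\bar x}x=x\sigma$. Recall that
a set of $E$-unifiers is \emph{complete} if every $E$-unifier is, on $\bar x$
and modulo $E$, an instance of one of them.

\begin{corollary}[Unification]
If all components are opaque, then $\{\sigma_1,\dots,\sigma_k\}$ is a complete
set of $E$-unifiers of $t_1$ and $t_2$ iff
\[
F_E\vdash\; t_1\land t_2\;=\;
t_1\land\textstyle\bigvee_{l}\exists\bar y.\phi^{\sigma_l}.
\]
In particular, $t_1$ and $t_2$ are not $E$-unifiable iff
$F_E\vdash t_1\land t_2=\bot$.
\end{corollary}

\begin{proof}
The equation holds in $M$ iff the solutions of $t_1=t_2$ in $M$ are exactly
the ground instances of the $\sigma_l$. Names that occur neither in $t_1,t_2$
nor in the $\sigma_l$ can be exchanged with variables, in both directions.
So this condition says that the $\sigma_l$ form a complete set of unifiers.
\qed
\end{proof}

The proof also shows how far a formula can be separated into constraints of
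the individual components.

\begin{corollary}\label{cor:stable}
Let all components be opaque.
\begin{enumerate}
\item Every first-order formula is equivalent in $M$ to a Boolean combination
of formulas $\exists\bar z.(\varphi_1\land\dots\land\varphi_m)$, where
$\varphi_i$ is a first-order formula over $\Sigma_i\cup\C$.
\item If every $\Th(E_i)$ is stable, then so is $\Th(E)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For item 1, treat the names in the formula as variables. Let $\bar p,\bar p'$
be tuples of an admissible extension of $M$ that satisfy the same formulas of
the displayed form with pure $\varphi_i$. By saturation, there is a pure map
defined on $\cl(\bar p)$ that sends $\bar p$ to $\bar p'$, and there is one in
the opposite direction. For each $\Delta$ and $n$, these maps give injections
both ways between the finite families of $\Delta$-confined sets of size $n$
over $\bar p$ and over $\bar p'$. So the first map is onto $\cl(\bar p')$, and
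the two tuples have the same type by Proposition~\ref{prop:bf}. Compactness
and Lemma~\ref{lem:def} give the claim.

For item 2, let $A\supseteq\C$ be a closed set of size
$\lambda=\lambda^{\aleph_0}$ in a $\lambda^+$-saturated admissible extension
of $M$. For each $c$, the set $\cl(A\cup\{c\})\setminus A$ is countable by
Lemma~\ref{lem:finite}. If $c\notin A$, enumerate it starting with $c$.
By Proposition~\ref{prop:bf}, the $L_i$-types of this enumeration over $A$
determine the type of $c$ over $A$. Stability of the components leaves at most
$\lambda$ possibilities. \qed
\end{proof}

\section{Removing the Names}\label{sec:ground}

The intended model of a specification is often the initial algebra. With free
symbols alone, its theory differs from that of $M$, because a sentence can say
that every element is built by a constructor. We show that one invertible
operation removes the difference.

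A theory \emph{has division} if there are terms $x\cdot y$, $x\backslash y$
and $x/y$ for which it entails
\[
x\cdot(x\backslash y)=y=x\backslash(x\cdot y),\qquad
(x/y)\cdot y=x=(x\cdot y)/y .
\]
Groups, modules and exclusive or have division.

\begin{theorem}\label{th:ground}
Let all components be opaque. Suppose that $E_1$ has division and that $E_2$
is a free symbol of positive arity. Then every nonempty $M_X$ is an elementary
$\Sigma$-substructure of $M$. Hence a pattern with names from $X$ is true in
$M_X$ iff it is provable from $F_E$.
\end{theorem}

\begin{proof}
We use the bases and the height of $M_X$. Let $e_0,\dots,e_r\in B_1$ be
distinct and of the same height $H$, with $r\geq1$. Put
\[
y=(\cdots(e_0\cdot e_1)\cdots)\cdot e_r .
\]
Let $\alpha_l$ be the $\Sigma_1$-endomorphism that sends $e_l$ to $y$ and
fixes $B_1-e_l$. The division terms provide an inverse, so $\alpha_l$ is an
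automorphism. Thus $y\notin\gen{B_1-e_l}_1$ for every $l$. It follows that
$y\notin B_1$, that $h(y)=H+1$, and that $y\in B_j$ for all $j\neq1$.

The set $B_2$ is nonempty. From any $b\in B_2$, the free symbol builds
infinitely many elements of height $h(b)+1$, all in $B_1$. Alternating the two
constructions shows that every $B_i$ is infinite, and that $B_1$ has
infinitely many elements of height $H$ for arbitrarily large $H$. So $M_X$ is
an $E$-structure. As in Lemma~\ref{lem:sound}, $\emptyset$ is closed in it.
Each $\alpha_l$ preserves the predicates of $L_1$: by Lemma~\ref{lem:def} and
invariance, they are definable with parameters from $B_1-e_l$.

\smallskip
\emph{Claim. For every finite $Q\subseteq M_X$ and every $r\geq1$ there is
$y$, totally fresh over $Q$, with the following property. If $Q'\subseteq Q$,
then every set of size at most $r$ that is confined over $Q'\cup\{y\}$ is
confined over $Q'$.}

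Take $y$ as above, with $H$ greater than all heights in $Q$. Let $S$ be any
set of at most $r$ elements, all of height at most $H$. Some $e_l$ is not in
$S$. By~\eqref{eq:top}, $Q\cup S\subseteq\gen{B_1-e_l}_1$. So $e_l$ is
$1$-fresh over $Q\cup S$, and applying $\alpha_l$ shows that $y$ is too.
For $j\neq1$, the element $y$ is $j$-fresh over $Q\cup S$ by~\eqref{eq:top}.
Thus $y$ is totally fresh over $Q\cup S$, and in particular over $Q$.

Now let $S$ be confined over $Q'\cup\{y\}$, with $|S|\leq r$. Its heights are
at most $H$, since otherwise~\eqref{eq:top} would make its highest element
fresh in all components but at most one. So $y$ is totally fresh over
$Q'\cup S$. By exchange, $S$ is confined over $Q'$. This proves the claim.

\smallskip
Apply the claim repeatedly, starting from $Q=\emptyset$. We obtain
$y_1,\dots,y_k$ such that no set of size at most $r$ is confined over any
subset of them. By exchange, each is totally fresh over the others. As $k$ and
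$r$ are arbitrary, compactness gives an admissible elementary extension of
$M_X$. Take one of $M$ as well.

The inclusion of $M_X$ in $M$ is pure. Indeed, on any finite tuple it agrees
with a $\Sigma_i$-isomorphism induced by a bijection between the two bases.
Moreover, $M_X$ is closed in $M$. To see this, take a highest element $t$ of a
finite nonempty set $S$ disjoint from $M_X$. If $t$ is in the $i$th basis of
$M$, then the rest of that basis generates $M_X\cup(S-t)$.

Finally, $M_X$ remains closed in both admissible extensions. By
Lemma~\ref{lem:finite}, a set confined over a finite set is algebraic over it,
so it lies in every elementary substructure containing that finite set.
Proposition~\ref{prop:bf} now applies to the identity map of $M_X$. \qed
\end{proof}

\section{Which Axioms Are Opaque?}\label{sec:boundary}

We no longer assume that the components are opaque. We first describe how
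opacity can fail.

\begin{lemma}\label{lem:failure}
If $E_i$ is not opaque, then one of the following holds in $T_{E_i}$.
\begin{description}
\item[(a)] There is a first-order $\Sigma_i$-formula $\delta(x,\bar z)$ such
that, for every $n$, some instance $\delta(x,\bar c)$ is satisfied by at least
$n$ names, but by no name unused in $\bar c$.
\item[(b)] There are a number $N$ and a test $\delta(x,\bar z,\bar w)$,
first-order definable with names, such that every instance of $\delta$ is
satisfied by at most $N$ names. Moreover, for every $n$ there are $\bar c$,
indices $l_1<\dots<l_n$ and tuples
$\bar w_k\subseteq\gen{a_0,\dots,a_{l_k-1}}$ such that
$\delta(a_{l_k},\bar c,\bar w_k)$ holds for all $k\leq n$.
\end{description}
\end{lemma}

\begin{proof}
Let $\varphi$ and $k$ violate Definition~\ref{def:opaque}. If the number of
names that deviate for $\varphi$ at a single tuple is unbounded, then (a)
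holds for $\varphi$ or for $\neg\varphi$.

Otherwise let $N$ be a bound. Then $\New x.\varphi$ is definable by the
majority formula of Lemma~\ref{lem:def}, and so the test
$\neg(\varphi\leftrightarrow\New x.\varphi)$ is definable. Enumerate each set
$K$ as a $k$-tuple $\bar c$. For a critical name, each parameter of the test
is either a specified entry of $\bar c$ or an element generated by earlier
names. There are finitely many ways to make these specifications. One of them
accounts for unboundedly many critical names, and it gives $\delta$. \qed
\end{proof}

\begin{theorem}\label{th:converse}
If $E_1$ is not opaque and $E_2$ is a free binary symbol $f$, then $M$, with
its names, interprets $(\mathbb N,+,\times)$. Hence no recursively enumerable
specification that is true in $M$ proves all patterns true in $M$.
\end{theorem}

\begin{proof}
Take $\delta$ from Lemma~\ref{lem:failure}. In case (a), let $\bar w$ be empty,
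and let $a_{l_1},\dots,a_{l_n}$ be names that satisfy $\delta(x,\bar c)$.
Read $\delta$ in $M$ through its first-order definition.

Every bijection $\pi:\C\to B_1$ induces a $\Sigma_1$-isomorphism
$T_{E_1}\to M$ that preserves $\delta$. This is clear if $\pi$ fixes the names
in the definition of $\delta$. Any other bijection differs from such a one by
a permutation of $\C$, and $\delta$ is invariant.

Define the injective coding
\[
[u,w_1,\dots,w_r]=f(u,f(w_1,\dots f(w_r,u)\dots)),
\]
with $[u]=f(u,u)$. A code $b=[u,\bar w]$ lies in $B_1$ and is not a name.
Moreover, $\bar w\subseteq\gen{B_1-b}_1$. Indeed, an entry of $\bar w$ that
lies in $B_1$ differs from $b$. Any other entry lies in $B_2$ and occurs in
the unique expression of $b$ over $B_2$. It is therefore lower than $b$,
and~\eqref{eq:top} applies. Put
\[
Z(\bar d)=\{u\mid M\models\exists\bar w.\,\delta([u,\bar w],\bar d,\bar w)\}.
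\]

We show that every finite set $\{u_1,\dots,u_n\}$ has this form. Take
$\bar c$, $l_k$ and $\bar w_k$ for this $n$. Choose $p\geq l_n$ such that
$\bar c\subseteq\gen{a_0,\dots,a_p}$. Define $\pi$ on $a_0,\dots,a_p$, in this
order, by
\[
\pi(a_{l_k})=[u_k,\pi\bar w_k],\qquad
\pi(a_l)=a_l\ \text{ for the other indices.}
\]
This is well defined because $\bar w_k$ uses only earlier names. It is
injective, so it extends to a bijection $\C\to B_1$. Clearly
$u_k\in Z(\pi\bar c)$. Conversely, suppose that
$\delta([u,\bar w],\pi\bar c,\bar w)$ holds. Then $[u,\bar w]$ is among
$\pi a_0,\dots,\pi a_p$, since otherwise it would be a basis element unused in
$(\pi\bar c,\bar w)$. So $u$ is one of the $u_k$.

In case (b), the last argument also shows that every $Z(\bar d)$ is finite.
In case (a), every $Z(\bar d)$ is finite or cofinite, because almost all codes
are unused in $\bar d$. In both cases, $Z(\bar d)$ is finite iff
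$\exists v\,\forall u.\,f(v,u)\notin Z(\bar d)$.

We can thus quantify over exactly the finite subsets of $M$ and, using $f$,
over the finite relations. Finite sets modulo the existence of a bijection,
with disjoint union and Cartesian product, form $(\mathbb N,+,\times)$. \qed
\end{proof}

\begin{proposition}\label{prop:stable}
If $\Th(E_i)$ is stable, then $E_i$ is opaque.
\end{proposition}

\begin{proof}
A stable theory has neither the order property nor the tree
property~\cite{tz}. Suppose that $E_i$ is not opaque, and apply
Lemma~\ref{lem:failure}. In case (a), permuting the names gives, for each $n$,
tuples $\bar c_1,\dots,\bar c_n$ such that $\delta(a_k,\bar c_l)$ holds iff
$k\leq l$, for $1\leq k,l\leq n$. This is the order property.

In case (b), fix $n$. We define permutations $\pi_\eta$ of $\C$ for
$\eta\in\mathbb N^{\leq n}$, starting with the identity at the root.
If $|\eta|=k-1$, let each $\pi_{\eta j}$ agree with $\pi_\eta$ on the names
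before $a_{l_k}$, and let the names $\pi_{\eta j}(a_{l_k})$ be distinct for
distinct $j$. Label the node $\eta j$ with
$\delta(\pi_{\eta j}a_{l_k},\bar z,\pi_\eta\bar w_k)$. The labels along a
branch $\nu$ are all satisfied by $\pi_\nu\bar c$. The labels of any $N+1$
siblings are inconsistent. Since $N$ does not depend on $n$, compactness gives
the tree property. \qed
\end{proof}

The theory of a free symbol is decidable~\cite{malcev,maher} and
stable~\cite{belegradek}. So a free symbol is opaque, and we obtain an exact
criterion.

\begin{corollary}[Characterization]
Suppose that one component of $E$ is a free binary symbol. Then the following
are equivalent:
\begin{enumerate}
\item every $E_i$ is opaque and every $\Th(E_i)$ is decidable;
\item some recursively enumerable ML specification proves exactly the patterns
true in $T_E$;
\item $\Th(E)$ is decidable.
\end{enumerate}
\end{corollary}

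\begin{proof}
Theorem~\ref{th:main} gives $1\Rightarrow2$, and proof search gives
$2\Rightarrow3$. Assume 3. Opacity follows from Theorem~\ref{th:converse}.
Each $\Th(E_i)$ is the restriction of $\Th(E)$ to $\Sigma_i\cup\C$, so it is
decidable. \qed
\end{proof}

\subsubsection{Concrete axioms.}
We check the criterion for the usual theories.

\paragraph{Modules.}
Exclusive or and Abelian groups are the theories of modules over $\mathbb F_2$
and $\mathbb Z$. Adding a homomorphism gives the modules over $\mathbb F_2[x]$
and $\mathbb Z[x]$. Every module is stable~\cite{prest}, so these theories are
opaque.

Their free algebras have decidable theories, by the following standard
argument. By the Baur--Monk theorem~\cite{prest}, each formula is equivalent
in all $R$-modules to a Boolean combination of primitive positive formulas and
of sentences that bound the index of one primitive positive subgroup in
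another. Such an equivalent can be found by proof search. In the free module
of infinite rank, the index is $1$ if the two formulas agree in $R$, and it is
infinite otherwise. So it suffices to solve linear systems over $R$ and to
compute generators of their solution modules. This is possible for the four
rings above; see~\cite{baader} for polynomial rings.

\paragraph{Commutativity.}
Decidability goes back to Mal'cev~\cite{malcev}. Both decidability and
stability also follow from our results. Combine Abelian groups with two free
unary symbols $g$ and $k$. The resulting algebra is decidable and stable by
Theorem~\ref{th:main} and Corollary~\ref{cor:stable}. In it, put
$x\circ y=g(k(x)+k(y))$. This element determines the unordered pair $\{x,y\}$
and is higher than $x$ and $y$. So $\circ$ defines a free commutative magma
whose basis contains the names.

\paragraph{Groups.}
The non-Abelian free groups of finite rank form an elementary chain~\cite{km}
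and are stable~\cite{sela}. So the theory of groups is opaque. Decidability of
its free algebra, with names, is the theorem of Kharlampovich and
Myasnikov~\cite{km}.

\paragraph{Associativity without inverses.}
Associativity, with any selection of commutativity, idempotence and a unit, is
not opaque. These axioms preserve the set of names in a term. So all of
$a_1,\dots,a_n$ deviate for $\exists u,v.\,z=uxv$ at
$z=a_0a_1\cdots a_na_0$.

\begin{corollary}\label{cor:concrete}
Let each component of $E$ be a free symbol, a commutative symbol, exclusive or,
or Abelian groups, the last two possibly with a homomorphism. Then $\Th(E)$ is
decidable, and $F_E$ proves exactly the patterns true in $T_E$.

Suppose in addition that there is a free symbol of positive arity, and a
component of one of the last two kinds. Then the initial algebra also has a
decidable first-order theory, and $F_E$ proves exactly the patterns without
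names that are true in it.
\end{corollary}

\noindent
By the results of~\cite{km,sela} just quoted, groups can be allowed alongside
exclusive or and Abelian groups in both statements.

\section{Conclusions}

For opaque theories with disjoint signatures, and with infinitely many names,
the occurs check is the only fact about terms that does not belong to a single
component. Adding it to their first-order theories certifies unification,
failure of unification, and every other true fixpoint-free pattern. In the
presence of a free binary symbol, opacity is also necessary for any effective
complete axiomatization.

\paragraph{Related work.}
The questions about completeness and about unification modulo axioms come
from~\cite{al}. Complete axiomatizations or decision procedures were known for
free term algebras~\cite{malcev,maher}, for the quotients studied by
Comon~\cite{comon}, and for shallow theories~\cite{chj}. Recent work revisits
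free term algebras~\cite{cjks} and their quotients by ground
equations~\cite{jkk}. These results do not cover exclusive or, or Abelian
groups, together with free symbols. We know of no earlier proof of
Corollary~\ref{cor:concrete} for them. On the negative side,
Theorem~\ref{th:converse} follows the tradition of coding finite sets and
sequences in terms~\cite{quine,treinen}. It applies to every non-opaque theory,
but it does not give the sharp quantifier prefix known for
AC~\cite{marcinkowski}.

The closest general results are those of Baader and Schulz, for
unification~\cite{bs96}, disunification~\cite{bs95} and positive
theories~\cite{bs98}. They do not require opacity, and they do not treat the
full first-order theory. Their theory labels and linear constant restrictions
are the model for (C2) and for the ordering in Definition~\ref{def:opaque}.
The term ``confined'' comes from Hall's free projective planes~\cite{hall}.
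Hyttinen and Paolini~\cite{hp} used the absence of confined configurations to
axiomatize those planes. Back-and-forth arguments between closed sets are
familiar from Hrushovski's fusion~\cite{hrushovski}, and the majority formula
of Lemma~\ref{lem:def} is a standard device of stability theory.

\paragraph{Future work.}
Our axiom sets are infinite, and our decision procedure is a proof search for
which we give no complexity bound. A direct algorithm for the normal form of
Corollary~\ref{cor:stable} would be a step towards an implementation.
We have not treated several sorts, or finitely many names outside the
hypotheses of Theorem~\ref{th:ground}.

\end{document}
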